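# Stationary Points of Gap Functions for Quasi-Variational Inequality Problems: A Sharp Condition and the Price of Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the stationary points of a gap function solve the quasi-variational inequality problem, a question left open by Fukushima. Let the operator be continuously differentiable, $\mu$-strongly monotone and $L$-Lipschitz, and let the projection onto the constraint set be $\alpha$-Lipschitz in the parameter. For $\alpha<\mu/L$, we show that all stationary points of the regularized gap function and the D-gap function, formed with the exact constraint set, are solutions. For $\mu/L<\alpha<1$, we construct a uniquely solvable problem on which every gap function in Fukushima's class, subject to a mild regularity condition, has infinitely many spurious local minimizers. We then prove that the positive result is lost when the constraints are linearized. Every rule that builds a continuous merit function from the constraint functions near the current point produces a spurious local minimizer on some planar problem with $\alpha=0$, $\mu=L$, and arbitrarily weak dependence of those functions on the parameter. Without the last restriction, the same failure occurs for deterministic rules that evaluate the current constraint at a bounded number of points.

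**Keywords.** Quasi-variational inequality problem, gap function, stationary point, linearization, lower bound.

**2020 Mathematics Subject Classification.** 49J40, 65K10, 90C33

## 1 Introduction

Let $F:\Re^n\to\Re^n$ and $S:\Re^n\rightrightarrows\Re^n$. The *quasi-variational inequality problem* (QVIP) asks for a point $x\in S(x)$ with

$$\langle F(x),y-x\rangle\ge 0\qquad\forall y\in S(x). \tag{1}$$

Norms are Euclidean, and $P_K$ denotes the projection onto a closed convex set $K$. Our standing assumptions are as follows.

**(A1)** $F$ has a continuous Jacobian $F'$.

**(A2)** All values of $S$ are nonempty closed convex sets.

The feasible set of the problem is

$$X=\{x\in\Re^n\mid x\in S(x)\}. \tag{2}$$

For constant $S$, problem (1) is a variational inequality problem (VIP). Its optimization reformulations are useful because, when $F'$ is positive definite, their stationary points are solutions. This holds for the regularized gap function [5] and the D-gap function [16]. For fixed smooth convex inequalities satisfying Slater's condition, it remains true when the constraints are linearized at the current point [14].

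Fukushima [6] introduced a class of gap functions for the QVIP in which $S(x)$ may be replaced by an outer approximation, such as its linearization. He left open whether a comparably simple condition makes stationary points solutions. Later work treated the D-gap function [13], error bounds [1, 7] and smoothness [8]. Kubota and Fukushima [9] and Bigi and Passacantando [2] obtained stationarity results under additional structural or monotonicity assumptions on the constraint functions.

We use instead a hypothesis from the existence theory [12, 11]. We say that $S$ has *modulus* $\alpha$ if

$$\|P_{S(x)}z-P_{S(x')}z\|\le\alpha\|x-x'\|\qquad\forall x,x',z\in\Re^n. \tag{3}$$

If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, Nesterov and Scrimali [11] proved unique solvability for $\alpha<\mu/L$. For moving sets $S(x)=K+c(x)$, Wachsmuth [15] improved the bound to $2\sqrt{\mu L}/(\mu+L)$ when $F$ is a gradient, and showed that both bounds are sharp for unique solvability. In that case the substitution $x\mapsto x-c(x)$ reduces the QVIP to a strongly monotone VIP. This substitution is not available under (3) alone.

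In this paper, we show that for $S$ of modulus $\alpha$ the counterpart of positive definiteness is

$$\langle u,F'(x)u\rangle>\alpha\|u\|\,\|F'(x)u\|\qquad\forall u\ne0. \tag{4}$$

Under (3) and (4), stationary points of the regularized gap function and the D-gap function, formed with $S(x)$ itself, are solutions (Theorems 1 and 2). No constraint qualification or differentiability of $S$ is needed. We then prove two kinds of lower bounds. First, no other regular member of the class in [6] improves on (4) (Theorem 3). Second, the positive result cannot be retained by a continuous merit function that uses only local information on the constraints (Theorem 4), or only boundedly many deterministic evaluations of the current constraint (Theorem 5). In particular, it fails for the linearized gap function of [6], however small $\alpha$ is. To our knowledge these results are new, apart from the cases of Theorems 1 and 2 that reduce to the VIP.

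## 2 Gap Functions

The class in [6] consists of the functions

$$f(x)=-\inf\{\varphi(x,y)\mid y\in\Gamma(x)\}, \tag{5}$$

where $\varphi$ and $\Gamma$ satisfy the following conditions.

**(B)** For every $x$, the function $\varphi(x,\cdot)$ is differentiable and strictly convex, with $\varphi(x,x)=0$ and $\nabla_y\varphi(x,x)=F(x)$.

**(C)** For every $x$, the set $\Gamma(x)$ is closed, convex and contains $S(x)$. The set of fixed points of $\Gamma$ is $X$. For $x\in X$, the sets $\Gamma(x)$ and $S(x)$ have the same tangent cone at $x$.

The principal choice of $\varphi$ is

$$\varphi(x,y)=\langle F(x),y-x\rangle+\tfrac12\langle y-x,G(y-x)\rangle, \tag{6}$$

with $G$ symmetric positive definite. Then $f$ is nonnegative on $X$, and its zeros in $X$ are the solutions of (1) [6, Theorem 2]. If

$$S(x)=\{y\mid g_i(x,y)\le0,\ i=1,\dots,m\}, \tag{7}$$

where the $g_i$ are smooth, convex in $y$ and satisfy Slater's condition for every $x$, one may take

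$$\Gamma(x)=\{y\mid g_i(x,x)+\langle\nabla_yg_i(x,x),y-x\rangle\le0,\ i=1,\dots,m\}. \tag{8}$$

The resulting *linearized gap function* is continuous [6].

We call $x\in X$ *stationary* if $f(x')\ge f(x)-o(\|x'-x\|)$ as $x'\to x$ in $X$. Every local minimizer on $X$ is stationary. If $X$ is convex and $f$ is locally Lipschitz and directionally differentiable, stationarity is equivalent to the condition used in [6], namely $f'(x;y-x)\ge0$ for all $y\in X$. A local minimizer is *spurious* if it does not solve (1).

In the rest of this section, $\Gamma=S$ has modulus $\alpha$ and $\varphi$ is given by (6). We write $y(x)$ for the minimizer in (5). For the VIP, one decreases $f$ by moving toward $y(x)$. For the QVIP, this direction may leave $X$. The next proposition will allow us to correct it.

Let $\sigma_K(v)=\sup_{y\in K}\langle v,y\rangle$. For compact sets, the least $\delta$ in (b) below is the Demyanov distance [3]. The assertion we mainly need is the last one.

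**Proposition 1** *For nonempty closed convex sets $K,K'$ and $\delta\ge0$, the following are equivalent.*

(a) *$\|P_Kz-P_{K'}z\|\le\delta$ for all $z$.*

(b) *The functions $\sigma_K$ and $\sigma_{K'}$ have the same effective domain $\mathscr D$, and their difference is $\delta$-Lipschitz on $\mathscr D$.*

*Suppose that these conditions hold. Fix $v\in\mathscr D$ and $\rho\ge0$, and define*

$$C(K)=\{y\in K\mid\sigma_K(v)-\langle v,y\rangle\le\rho\}.$$

*Then every point of $C(K)$ is within distance $\delta$ of a point of $C(K')$.*

**Proof.** The function $\pi_K(z)=\max_{y\in K}\{\langle z,y\rangle-\frac12\|y\|^2\}$ has gradient $P_K$. Under (a), the function $v\mapsto(\pi_K(sv)-\pi_{K'}(sv))/s$ is therefore $\delta$-Lipschitz for each $s>0$. As $s\to\infty$, its value at the origin tends to zero, while $\pi_K(sv)/s$ increases to $\sigma_K(v)$. This gives (b).

Conversely, $v=z-P_Kz$ minimizes $\sigma_K+\frac12\|\cdot-z\|^2$, and likewise for $v'=z-P_{K'}z$. Adding the two strong convexity inequalities and using (b), we obtain

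$$\|v-v'\|^2\le(\sigma_K-\sigma_{K'})(v')-(\sigma_K-\sigma_{K'})(v)\le\delta\|v-v'\|.$$

This gives (a).

For the last assertion, let $p\in C(K)$, and let $B$ be the closed ball of radius $\delta$ about $p$. On $B\times\mathscr D$, put

$$H(q,w)=\langle q,w-v\rangle-\sigma_{K'}(w)+\sigma_{K'}(v).$$

For each $w\in\mathscr D$, condition (b) yields

$$\begin{aligned}\min_{q\in B}H(q,w)&=\langle p,w-v\rangle-\delta\|w-v\|-\sigma_{K'}(w)+\sigma_{K'}(v)\\&\le\langle p,w-v\rangle-\sigma_K(w)+\sigma_K(v)\le\rho.\end{aligned}$$

The sets $B$ and $\mathscr D$ are convex, $B$ is compact, and $H$ is affine in $q$ and concave in $w$. Under these conditions, $\min_B\sup_{\mathscr D}H=\sup_{\mathscr D}\min_BH$ [4]. Hence some $q\in B$ satisfies $H(q,w)\le\rho$ for all $w\in\mathscr D$. Replacing $w$ by $sw$ and letting $s\to\infty$ gives $\langle q,w\rangle\le\sigma_{K'}(w)$, so $q\in K'$. Taking $w=0$ then gives $q\in C(K')$. $\square$

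For example, let

$$S(x)=K_0+c(x)+\sum_{j=1}^{l}r_j(x)K_j, \tag{9}$$

where $K_0$ is closed and convex, $K_1,\dots,K_l$ are compact and convex, and $c$ and $r_j\ge0$ are Lipschitz. By Proposition 1, $S$ has modulus $\operatorname{Lip}c+\sum_j(\operatorname{Lip}r_j)\max_{y\in K_j}\|y\|$. Thus (3) allows the set to change its shape as well as its position.

We abbreviate $\sigma_{S(x)}$ to $\sigma_x$, and define $v(x)=-F(x)-G(y(x)-x)$ and

$$U(x,v)=\sigma_x(v)-\langle v,x\rangle+\tfrac12\langle F(x)+v,G^{-1}(F(x)+v)\rangle.$$

The following is the usual dual description of $f$.

**Proposition 2** *For all $x,v\in\Re^n$, we have $f(x)\le U(x,v)$, with equality for $v=v(x)$.*

**Proof.** For $y\in S(x)$ and $d=y-x$,

$$-\varphi(x,y)=\langle v,d\rangle+\Big[-\langle F(x)+v,d\rangle-\tfrac12\langle d,Gd\rangle\Big].$$

Maximizing the first term over $y\in S(x)$ and the bracket over $d\in\Re^n$ gives the inequality. By optimality, $v(x)$ is normal to $S(x)$ at $y(x)$. Hence $y(x)$ attains both maxima when $v=v(x)$. $\square$

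For $v$ in the common domain of the $\sigma_x$, and with $\Delta=F(x'')-F(x')$, we have

$$\begin{aligned}U(x'',v)-U(x',v)={}&(\sigma_{x''}-\sigma_{x'})(v)-\langle v,x''-x'\rangle\\&+\langle G^{-1}(F(x')+v),\Delta\rangle+\tfrac12\langle\Delta,G^{-1}\Delta\rangle.\end{aligned} \tag{10}$$

The first term on the right is at most $\alpha\|v\|\|x''-x'\|$. Since $\varphi(x,y(x))\le\varphi(x,P_{S(x)}0)$, the maps $y(\cdot)$ and $v(\cdot)$ are locally bounded. Taking $v=v(x')$ in (10) shows that $f$ is locally Lipschitz.

Note also that (4) forces $\alpha<1$ and, by the Cauchy–Schwarz inequality, implies

$$\langle d,F'(x)u\rangle>0\qquad\text{whenever }u\ne0\text{ and }\|u-d\|\le\alpha\|u\|. \tag{11}$$

**Theorem 1** *Let $S$ have modulus $\alpha$, and let $f$ be given by* (5) *and* (6) *with $\Gamma=S$ and any symmetric positive definite $G$. If $x\in X$ is stationary and satisfies* (4), *then $x$ solves QVIP* (1).

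**Proof.** Suppose that $x$ is not a solution, so that $d=y(x)-x\ne0$. Put $v=v(x)$ and

$$\rho=\sigma_x(v)-\langle v,x\rangle=\langle v,d\rangle\ge0.$$

Fix $t\in(0,1]$, and consider the closed convex sets

$$C_t(z)=\{y\in S(z)\mid\sigma_z(v)-\langle v,y\rangle\le(1-t)\rho\}.$$

The point $p=x+td$ belongs to $C_t(x)$. By Proposition 1, all the sets $C_t(z)$ are nonempty, and $C_t$ is $\alpha$-Lipschitz in the Hausdorff distance. Hence $T(z)=P_{C_t(z)}p$ is continuous and satisfies $\|T(z)-p\|\le\alpha\|z-x\|$.

It follows that $T$ maps the closed ball of radius $t\|d\|/(1-\alpha)$ about $x$ into itself. By Brouwer's theorem, it has a fixed point $x_t$. Then

$$x_t\in C_t(x_t),\qquad\|x_t-x-td\|\le\alpha\|x_t-x\|. \tag{12}$$

In particular, $x_t\in X$.

Let $\Delta_t=F(x_t)-F(x)$. Since $F(x)+v=-Gd$, Proposition 2 gives $f(x)=\rho+\frac12\langle d,Gd\rangle$. Together with $x_t\in C_t(x_t)$, it also gives

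$$f(x_t)\le U(x_t,v)\le f(x)-t\rho-\langle d,\Delta_t\rangle+\tfrac12\langle\Delta_t,G^{-1}\Delta_t\rangle. \tag{13}$$

The vectors $(x_t-x)/t$ are bounded, so they converge to some $u$ along a sequence $t\downarrow0$. By (12), $\|u-d\|\le\alpha\|u\|$, and hence $u\ne0$. Along this sequence, (13) and (11) yield

$$\limsup\frac{f(x_t)-f(x)}{t}\le-\langle d,F'(x)u\rangle<0.$$

As $\|x_t-x\|=O(t)$, this contradicts stationarity. $\square$

The same condition gives an unconstrained reformulation. Let $0<a<b$, and attach the subscripts $a$ and $b$ to the objects formed with $G=aI$ and $G=bI$. The *D-gap function* $D=f_a-f_b$ is nonnegative on $\Re^n$ and vanishes exactly at the solutions [13]. We write $D^\circ(x;u)$ for its Clarke directional derivative.

**Theorem 2** *Let $\Gamma=S$ have modulus $\alpha$. If $x\in\Re^n$ satisfies* (4) *and $D^\circ(x;u)\ge0$ for all $u$, then $x$ solves QVIP* (1).

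**Proof.** By (3), the map $y_a(z)=P_{S(z)}(z-F(z)/a)$ is continuous, and so are $y_b$, $v_a$ and $v_b$. Put $r=y_a(x)-y_b(x)$ and $w=v_a(x)-v_b(x)$. Monotonicity of the normal cone of $S(x)$ gives $\langle r,w\rangle\ge0$. By Proposition 2,

$$\begin{aligned}D(x'')-D(x')\le{}&\big[U_a(x'',v_a(x'))-U_a(x',v_a(x'))\big]\\&-\big[U_b(x'',v_b(x''))-U_b(x',v_b(x''))\big].\end{aligned}$$

Expand both brackets by (10). By Proposition 1, the support function terms together contribute at most $\alpha\|x''-x'\|\,\|v_a(x')-v_b(x'')\|$. Set $x''=x'+tu$, divide by $t$, and let $x'\to x$ and $t\downarrow0$. We obtain

$$D^\circ(x;u)\le\alpha\|w\|\|u\|-\langle w,u\rangle-\langle r,F'(x)u\rangle. \tag{14}$$

Suppose that $r\ne0$. If $w=0$, take $u=r$. Otherwise, let $u$ be the solution of

$$u=r+\alpha\|u\|\,w/\|w\|, \tag{15}$$

which exists because the right-hand side is a contraction in $u$. In both cases, $u\ne0$ and $\|u-r\|\le\alpha\|u\|$, and the first two terms on the right of (14) add up to $-\langle w,r\rangle\le0$. By (11), $D^\circ(x;u)<0$, a contradiction.

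Hence $r=0$ and $w=(b-a)(y_a(x)-x)$. Taking $u=w$ in (14) gives $0\le(\alpha-1)\|w\|^2$. Therefore $y_a(x)=x$, which means that $x$ solves (1). $\square$

For $\alpha=0$, condition (4) is positive definiteness, and we recover the results of [5] and [16]. If $F$ is $\mu$-strongly monotone and $L$-Lipschitz, (4) holds everywhere provided that

$$\alpha<\frac{\mu}{L},\qquad\text{or}\qquad F\text{ is a gradient and }\ \alpha<\frac{2\sqrt{\mu L}}{\mu+L}. \tag{16}$$

The first case is immediate. In the second, $J=F'(x)$ is symmetric with spectrum in $[\mu,L]$, so

$$(\mu+L)\langle u,Ju\rangle\ge\|Ju\|^2+\mu L\|u\|^2\ge2\sqrt{\mu L}\,\|u\|\|Ju\|.$$

## 3 Lower Bounds

We first show that the freedom in $\varphi$ and $\Gamma$ cannot be used to weaken (4). Call a function (5) satisfying (B) and (C) *regular* if $\nabla_y\varphi$ is locally Lipschitz in $(x,y)$ and $f$ is lower semicontinuous on $X$. Then $\varphi$ is continuous, because $\varphi(x,x)=0$.

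The linear part of the next construction follows Wachsmuth's examples of failure of unique solvability [15, Theorems 3.6 and 3.7]. We add a perturbation that makes the solution unique and defeats all regular gap functions at once, including those tailored to the problem.

**Theorem 3** *Let $0<\alpha<1$ and $\varepsilon>0$. Let $M$ be a positive definite matrix, not necessarily symmetric, with $\langle e,Me\rangle\le\alpha\|Me\|$ for some unit vector $e$. Then there is a QVIP with the following properties.*

(i) *$S$ is given by one linear inequality in $(x,y)$ and has modulus $\alpha$.*

(ii) *$F$ is $C^\infty$, and $F'(x)-M$ is symmetric with norm at most $\varepsilon$ for all $x$.*

(iii) *The solution is unique, and every regular gap function has infinitely many spurious local minimizers on $X$.*

**Proof.** Put

$$\nu=Me/\|Me\|,\qquad\beta=\langle\nu,e\rangle\in(0,\alpha],\qquad\zeta=\nu-\beta e.$$

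Then $\zeta\perp e$ and $0<\|\zeta\|\le1$. Define

$$S(x)=\{y\mid\langle\nu,y\rangle\le\beta\langle e,x\rangle\}=S(0)+\beta\langle e,x\rangle\nu,$$

which satisfies (i). Writing $t=\langle e,x\rangle$ and $s=-\langle\zeta,x\rangle$, we have $X=\{x\mid s\ge0\}$.

For $\eta>0$, let $h(0)=0$ and

$$h(t)=\eta\big[\exp(-t^{-2})\sin^2(\pi/t)+\exp(-t^{-4})\big]\qquad(t\ne0).$$

This function is $C^\infty$ and positive away from zero, and all its derivatives vanish at zero. Moreover, $h$, $h'$ and $h''$ are bounded by a constant multiple of $\eta$. Set

$$F(x)=Mx-\nu+h'(t)(\arctan s)\,e-\frac{h(t)}{1+s^2}\,\zeta. \tag{17}$$

The last two terms form the gradient of $h(t)\arctan s$, so (ii) holds for small $\eta$.

Let $Q=I-\nu\nu^{T}$ and $\xi=M^{-T}\zeta$. Then $\langle\xi,\nu\rangle=\langle\zeta,e\rangle/\|Me\|=0$ and $\langle\xi,\zeta\rangle=\langle M\xi,\xi\rangle>0$. For small $\eta$, (17) gives

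$$\|\xi\|\,\|QF(x)\|\ge-\langle\xi,F(x)\rangle\ge\frac s2+\frac{\langle\xi,\zeta\rangle h(t)}{1+s^2}\qquad\forall x\in X. \tag{18}$$

For $x\in X$, the set $S(x)$ contains $x+\nu^\perp$, so every solution satisfies $QF(x)=0$. By (18), it has $s=t=0$, and then $QMx=0$ by (17). The kernel of $QM$ is spanned by $e$, so $x=0$. Since $F(0)=-\nu$, the origin is indeed a solution.

Now let $f$ be any regular gap function. For some $C>0$, we have $\varphi(x,x+u)\le\langle F(x),u\rangle+C\|u\|^2$ whenever $\|x\|,\|u\|\le1$. The choice $u=-QF(x)/(2C)$ yields

$$f(x)\ge\|QF(x)\|^2/(4C)\qquad\text{for all }x\in X\text{ near }0. \tag{19}$$

We next bound $f$ from above at $x^k=e/k$ for large integers $k$. This point lies on the boundary of the half-space $S(x^k)$, so (C) forces $\Gamma(x^k)=x^k+S(0)$. By strict convexity, $\varphi(0,u)>\langle F(0),u\rangle\ge0$ for all unit vectors $u\in S(0)$. By compactness and continuity, $\varphi(x^k,x^k+u)>0$ for these $u$ when $k$ is large. By convexity, the same holds for all $u\in S(0)$ with $\|u\|\ge1$. For $u\in S(0)$ with $\|u\|\le1$,

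$$\varphi(x^k,x^k+u)\ge\langle F(x^k),u\rangle=-\Big(1-\frac{\|Me\|}{k}\Big)\langle\nu,u\rangle-h(1/k)\langle\zeta,u\rangle\ge-h(1/k).$$

Thus $f(x^k)\le\eta\exp(-k^4)$.

Consider the compact set

$$B_k=\Big\{x\in X\ \Big|\ \frac1{k+1/2}\le t\le\frac1{k-1/2},\ \ \|x-te\|\le\frac1k\Big\}.$$

If $t$ is at either end of its range, (18) gives $\|QF(x)\|\ge c_1\exp(-(k+1)^2)$. If $\|x-te\|=1/k$, then $\|QF(x)\|\ge c_2/k$ for large $k$, because $QM$ is injective on $e^\perp$ and the last two terms of (17) are $o(1/k)$. Here $c_1,c_2>0$ do not depend on $k$.

By (19), $f(x)>f(x^k)$ in both cases when $k$ is large. Hence a minimizer of $f$ over $B_k$ lies in the interior of $B_k$ relative to $X$. It is a spurious local minimizer, and different values of $k$ give different points. $\square$

Neither constant in (16) can therefore be increased. For $\mu/L<\alpha<1$, take $M$ to be $\lambda$ times the planar rotation through the angle $\arccos\alpha$, where $\mu/\alpha<\lambda<L$. For $2\sqrt{\mu L}/(\mu+L)<\alpha<1$, take $M=\operatorname{diag}(\mu',L')$ and $e$ parallel to $(\sqrt{L'},\sqrt{\mu'})$, where $\mu'>\mu$ and $L'<L$ are close to $\mu$ and $L$. For small $\varepsilon$, the resulting $F$ is $\mu$-strongly monotone and $L$-Lipschitz, and in the second case it is a gradient.

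We turn to the cost of approximating $S(x)$. Theorems 1 and 2 require minimization over $S(x)$ itself, which (8) was designed to avoid. The next result applies to (8) and to every other local construction, whether or not it has the form (5).

A *merit function* of a QVIP is a continuous function $f:X\to[0,\infty)$ whose zeros are exactly the solutions. Consider a class of problems with a common $F$ and with constraints (7). A *rule* assigns a merit function to each problem in the class. It is *local* if two problems receive the same value at $x$ whenever their constraint functions agree in some neighborhood of $(x,x)$. A local rule may use all of $F$, and derivatives of the $g_i$ of every order in both arguments. It need not depend continuously on the data.

For $0<\varepsilon<1$, put $\theta=\varepsilon/8$. Let $\mathscr C_\varepsilon$ be the class of problems in $\Re^2$ of the form

$$F(x)=x+(\theta/2,1),\qquad g_1(x,y)=p(y_1)-y_2,\qquad g_2(x,y)=c(x)-y_2, \tag{20}$$

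where $p$ is convex, $p$ and $c$ are $C^\infty$, $\|\nabla c\|\le\varepsilon$ everywhere, and the set $S(x)$ does not depend on $x$. These problems satisfy Slater's condition. Theorems 1 and 2 apply to them with $\alpha=0$ and $\mu=L=1$.

**Theorem 4** *For every $\varepsilon\in(0,1)$ and every local rule on $\mathscr C_\varepsilon$, the merit function of some problem in $\mathscr C_\varepsilon$ has a spurious local minimizer on $X$. The same conclusion holds for merit functions that are defined and minimized on all of $\Re^2$.*

**Proof.** Suppose that some local rule never produces a spurious local minimizer. We shall carry an arbitrarily small merit value, through a chain of problems, to a point that is bounded away from the solution of a fixed problem.

For $a\ge0$, let $R_a$ be the problem with $p(t)=-\theta t$ and $c\equiv-\theta a$, and let $\psi_a$ be its merit function. The origin solves $R_0$, since both constraints are active there and $F(0)=\frac12(\theta,1)+\frac12(0,1)$.

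Put $\delta=\theta/16$. For $\|x\|\le4\delta$, we have $F_1(x)-\theta F_2(x)=x_1-\theta x_2-\theta/2<0$, so $F(x)$ is not a multiple of $(\theta,1)$. Consequently, in any problem (20),

$$\|x\|\le4\delta,\quad p'(x_1)=-\theta,\quad g_2(x,x)<0\quad\Longrightarrow\quad x\text{ is not a solution}. \tag{21}$$

The compact set

$$Z=\{x\mid\|x\|\le4\delta,\ x_1\le\delta,\ x_2\ge-\theta x_1\}$$

is feasible for $R_{2\delta}$ and contains no solution of it, by (21). Hence $\gamma=\min_Z\psi_{2\delta}>0$.

For an integer $J\ge1$, define

$$r_j=2^{j-J}\delta\quad(0\le j\le J),\qquad a_0=0,\qquad a_j=2r_j\quad(1\le j\le J).$$

Let $x^0=(-2r_0,2\theta r_0)$, which is feasible for $R_0$. Since $\psi_0$ is continuous and $\psi_0(0)=0$, we may fix $J$ so large that $\psi_0(x^0)<\gamma$. We claim that for $j=0,\dots,J$ there is a point $x^j$, feasible for $R_{a_j}$, with

$$\|x^j-x^0\|\le r_j-r_0,\qquad\psi_{a_j}(x^j)<\gamma. \tag{22}$$

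This holds for $j=0$. Assume it for some $j<J$, and let $B$ be the closed ball of radius $r_j$ about $x^j$. Every $x\in B$ satisfies

$$\|x\|\le4\delta,\qquad x_1\le2r_j-3r_0\le a_j-r_0. \tag{23}$$

Choose a $C^\infty$ convex function $p$ such that

$$p(t)=-\theta t\quad\text{for }t\le a_j-r_0/2,\qquad\inf p>-\theta a_j.$$

It can be obtained by mollifying $\max\{-\theta t,-\theta(a_j-r_0/4)\}$. Choose also a $C^\infty$ function $c$ with values in $[-\theta a_{j+1},-\theta a_j]$ such that

$$c(x)=\begin{cases}-\theta a_j&\text{if }\|x-x^j\|\le r_j/8,\\-\theta a_{j+1}&\text{if }\|x-x^j\|\ge7r_j/8.\end{cases}$$

Since $a_{j+1}-a_j\le4r_j$, this can be done with $\|\nabla c\|\le2\theta(a_{j+1}-a_j)/r_j\le\varepsilon$.

We have $c<\inf p$, so $S(x)$ is the epigraph of $p$ for every $x$, and $g_2$ is never active on it. The problem thus belongs to $\mathscr C_\varepsilon$. Let $f$ be its merit function. By (21) and (23), the compact set $X\cap B=\{x\in B\mid x_2\ge-\theta x_1\}$ contains no solution. By locality,

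$$f(x^j)=\psi_{a_j}(x^j),\qquad f=\psi_{a_{j+1}}\ \text{ on }X\cap\partial B.$$

Let $x^{j+1}$ minimize $f$ over $X\cap B$. It lies on $\partial B$, since otherwise it would be a spurious local minimizer. Therefore

$$\psi_{a_{j+1}}(x^{j+1})=f(x^{j+1})\le f(x^j)<\gamma.$$

Also $\|x^{j+1}-x^0\|\le2r_j-r_0=r_{j+1}-r_0$. This proves the claim.

For $j=J$, (22) gives $x^J\in Z$ and $\psi_{2\delta}(x^J)<\gamma$, contrary to the definition of $\gamma$.

For merit functions on $\Re^2$, drop the inequality $x_2\ge-\theta x_1$ from $Z$, drop the feasibility requirement from the claim, and minimize over $B$. The points added to $Z$ and to $X\cap B$ are infeasible, and hence are not solutions. The rest of the argument is unchanged. $\square$

Theorem 4 applies to the linearized gap function for every $G$. If $c$ is required to be constant, that function has no spurious local minimizers [14]. Thus an arbitrarily weak dependence of one right-hand side on $x$ separates the two situations.

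In the problems just constructed, $g_2$ is redundant and $S$ is constant. Neither feature is needed. Let $\kappa$ be a $C^\infty$ convex function that agrees with $\max\{0,-t-1\}$ for $|t+1|\ge\theta/4$, and add $\kappa(y_1)$ to $g_2$ in all the problems, including the $R_a$. Nothing changes near the origin, so the proof still applies. In the constructed problems, neither constraint is now redundant, and

$$S(x)=\{y\mid y_2\ge p(y_1),\ y_1+y_2\ge c(x)-1\}=K_0+|c(x)|K_1.$$

Here $K_0=\{y\mid y_2\ge p(y_1),\ y_1+y_2\ge-1\}$, and $K_1$ is the segment from $0$ to $(-1,\theta)/(1-\theta)$. Indeed, lowering $c$ only lengthens the edge of slope $-\theta$. By (9), this nonconstant $S$ has modulus $2\varepsilon$.

Finally, one might try to repair (8) by adding cuts at points away from $x$. We say that a rule *uses $N$ evaluations* if $f(x)$ is produced by a deterministic procedure of the following kind. Given $x$, it chooses at most $N$ points adaptively, learns the germ of $g(x,\cdot)$ at each of them, and returns a value. The germ includes the function value and all derivatives.

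Let $\mathscr C$ be the class of problems in $\Re$ with $F(x)=x$ and one $C^\infty$ constraint $g(x,y)\le0$, convex in $y$ and satisfying Slater's condition for every $x$, such that $S(x)\equiv[b,\infty)$ for some $b\in(0,1)$. The unique solution is $b$, and again $\alpha=0$. Unlike in Theorem 4, no bound is imposed on the dependence of $g$ on $x$. The middle step of the next proof is a resisting oracle argument in the manner of [10].

**Theorem 5** *For every $N$ and every rule on $\mathscr C$ that uses $N$ evaluations, the merit function of some problem in $\mathscr C$ has a spurious local minimizer on $X$.*

**Proof.** Suppose the contrary. Let $\Psi(x,q)$ be the value returned when $g(x,\cdot)=q$. Each admissible $q$ is positive to the left of its root $b$ and negative to the right. The function $\Psi(\cdot,q)$ is continuous on $[b,\infty)$, being the merit function for $g(x,y)=q(y)$.

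We first show that $\Psi(x,q)$ depends only on $x$ and $b$. Suppose that $q$ and $\tilde q$ have the same root $b$, and that $\Psi(\bar x,q)<\Psi(\bar x,\tilde q)$ for some $\bar x>b$. Choose $r\in(0,\bar x-b)$ such that $\Psi(\bar x\pm r,\tilde q)>\Psi(\bar x,q)$. Take a $C^\infty$ function $\chi:\Re\to[0,1]$ with $\chi(\bar x)=1$ and $\chi(\bar x\pm r)=0$. The constraint

$$g(x,y)=\chi(x)q(y)+(1-\chi(x))\tilde q(y)$$

defines a problem in $\mathscr C$. Its merit function attains its minimum over $[\bar x-r,\bar x+r]$ at an interior point, a contradiction. We may therefore write $\Psi(x,q)=\psi(x,b)$.

Next, fix $x\in(0,1)$. We show that $\psi(x,\cdot)$ takes fewer than $K=3\cdot2^N$ values on $(0,x)$. Let $b_1<\dots<b_K$ lie in $(0,x)$, and let $6\eta$ be the least distance between two of them. Put $\ell_j(y)=s_j(b_j-y)$. Choose $s_K,s_{K-1},\dots,s_1$, in this order, so large that

$$\ell_j\le-1\ \text{ on }[b_j+\eta,\infty),\qquad\ell_j\ge\ell_i\ \text{ on }(-\infty,b_j-\eta]\ \text{ for all }i>j.$$

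The convex function $\hat q_i=\max\{-1,\ell_1,\dots,\ell_i\}$ agrees with $\ell_i$ near $b_i$. Mollify all the $\hat q_i$ with one even nonnegative kernel whose support is sufficiently small and contained in $(-\eta,\eta)$. This gives admissible functions $q_i$ with roots $b_i$.

Given any $y\in\Re$, let $b_j$ be a nearest root. On $(y-2\eta,y+2\eta)$, we have $\hat q_i=-1$ for all $i<j$ and $\hat q_i=\hat q_{j+1}$ for all $i>j$. Hence the $q_i$ with $i<j$ share one germ at $y$, and those with $i>j$ share another. If $k$ of the functions have produced identical answers so far, at least $(k-1)/2$ of them produce identical answers after the next evaluation. After $N$ evaluations, at least two remain, and the procedure returns the same value for both. Thus the numbers $\psi(x,b_i)$ are not all distinct.

It follows that $\omega(x)=\min_{0<b<x}\psi(x,b)$ exists and is positive for each $x\in(0,1)$. For some $\gamma>0$, the set $E=\{x\in(0,1)\mid\omega(x)\ge\gamma\}$ is uncountable. Only countably many points of $E$ are isolated from the right, so some $b\in E$ is the limit of a strictly decreasing sequence $x_k\in E$. Then $\psi(x_k,b)\ge\gamma$ for all $k$. This is impossible, since a merit function is continuous and vanishes at the solution $b$. $\square$

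## 4 Concluding Remarks

For constraint maps satisfying (3), condition (4) answers the stationarity question of [6], and Theorem 3 shows that other regular gap functions cannot improve it. The descent points in Theorem 1 come from a fixed point argument. The direction (15) for the D-gap function is explicit: it needs two projections and the root of a scalar quadratic equation, and no derivatives of $F$ or $S$.

Theorems 4 and 5 are worst-case statements about merit functions of $x$ alone. They do not rule out good behavior of the linearized gap function under further assumptions on the $g_i$, and they do not address reformulations that include multipliers as variables. We do not know whether the two theorems can be combined, that is, whether boundedly many evaluations remain insufficient when $x$ enters the constraints only through slowly varying right-hand sides.

## References

[1] D. Aussel, R. Correa and M. Marechal, Gap functions for quasivariational inequalities and generalized Nash equilibrium problems, *Journal of Optimization Theory and Applications*, **151** (2011), 474–488.

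[2] G. Bigi and M. Passacantando, Gap functions for quasi-equilibria, *Journal of Global Optimization*, **66** (2016), 791–810.

[3] P. Diamond, P. Kloeden, A. Rubinov and A. Vladimirov, Comparative properties of three metrics in the space of compact convex sets, *Set-Valued Analysis*, **5** (1997), 267–289.

[4] K. Fan, Minimax theorems, *Proceedings of the National Academy of Sciences of the USA*, **39** (1953), 42–47.

[5] M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Mathematical Programming*, **53** (1992), 99–110.

[6] M. Fukushima, A class of gap functions for quasi-variational inequality problems, *Journal of Industrial and Management Optimization*, **3** (2007), 165–171.

[7] R. Gupta and A. Mehra, Gap functions and error bounds for quasi variational inequalities, *Journal of Global Optimization*, **53** (2012), 737–748.

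[8] N. Harms, C. Kanzow and O. Stein, Smoothness properties of a regularized gap function for quasi-variational inequalities, *Optimization Methods and Software*, **29** (2014), 720–750.

[9] K. Kubota and M. Fukushima, Gap function approach to the generalized Nash equilibrium problem, *Journal of Optimization Theory and Applications*, **144** (2010), 511–531.

[10] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] Yu. Nesterov and L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, *Discrete and Continuous Dynamical Systems*, **31** (2011), 1383–1396.

[12] M.A. Noor and W. Oettli, On general nonlinear complementarity problems and quasi-equilibria, *Le Matematiche*, **49** (1994), 313–331.

[13] K. Taji, On gap functions for quasi-variational inequalities, *Abstract and Applied Analysis*, **2008** (2008), Article ID 531361.

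[14] K. Taji and M. Fukushima, A new merit function and a successive quadratic programming algorithm for variational inequality problems, *SIAM Journal on Optimization*, **6** (1996), 704–713.

[15] G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, *Calculus of Variations and Partial Differential Equations*, **59** (2020), Article 82; arXiv:1909.02934.

[16] N. Yamashita, K. Taji and M. Fukushima, Unconstrained optimization reformulations of variational inequality problems, *Journal of Optimization Theory and Applications*, **92** (1997), 439–456.
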